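# An Exactly Unbiased Inner Loop for Multi-Agent Off-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-agent off-policy actor-critic algorithm of Suttle et al., the agents form the product of their importance sampling ratios by running consensus on the logarithms until they hold the exact average. This paper asks whether that average has to be right, and shows that it does not. If each agent sends a suitably scaled random branch of the complex logarithm, the same linear iteration returns an exactly unbiased product, even when its weights are unknown and differ from one another by a factor of up to $3/2$. Consensus-based emphatic temporal difference learning then reaches its exact-ratio limit almost surely with a fixed number of inner rounds. The paper also proves a matching lower bound. Among unbiased schemes in which $n$ agents share an encoder and decode the final weighted average, this two-dimensional message has the optimal variance exponent, and no message of dimension $o(n/\log^3 n)$ improves it.

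## 1 Introduction

In distributed reinforcement learning, agents with private rewards and policies learn a common value function by averaging their estimates over a network [2]. Off-policy learning adds a second task. Each sample must be reweighted by the product of all the agents' importance sampling ratios, and each agent knows only its own factor.

Suttle, Yang, Zhang, Wang, Başar and Liu [1] compute this product with an inner loop: the agents average their log ratios, multiply by the number of agents, and exponentiate. The result drives a consensus version of emphatic temporal difference learning, ETD($\lambda$) [3, 4]. Their analysis takes the inner loop to be exact, and they propose bounding the error of a truncated loop. Chen, Zhou and Chen [5] carried out such an analysis for decentralized TD with gradient correction. Their bound has a term that decays geometrically in the number of inner rounds, so the number of rounds must grow with the required accuracy. Their exact variant floods all the local ratios through the network.

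We ask a different question: *can an inner loop that computes the wrong average still return the right ratio in expectation, and at what cost in variance?* We give three results.

1. A change to the initial message makes the output exactly unbiased for all averaging weights in a known band. The band need not shrink with the number of agents, and the loop need not converge to the true average.
2. With this message and a fixed number of rounds, multi-agent ETD($\lambda$) has the same almost sure limit as with exact ratios. Full traces require an explicit integrability condition. Truncated traces do not.
3. For ratios in $[r_-,r_+]$ and relative weight error $\eta\le 1/5$, the least possible worst-case relative second moment is $(r_+/r_-)^{2\eta n+o(n)}$. Our message attains it. The lower bound allows arbitrary randomized encoders and measurable decoders, in any dimension $o(n/\log^3 n)$.

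Earlier remedies for unequal weights aim at the true average. Push-sum [6] reaches it asymptotically, and finite-time consensus [7] reaches it on a fixed network. In over-the-air computation, the geometric-mean estimator of [8] is only asymptotically unbiased, and [9] obtains unbiased sums by equalizing the gains.

Our construction has three antecedents. Its characteristic function is a periodic one of Pólya type [10]. Stefanski [11] added imaginary noise to remove the bias caused by Gaussian measurement error. Pettie and Wang [12] use exponentials of Lévy-process sketches to estimate functions of a vector, and here such a sketch acts on the unknown weights. To our knowledge, the resulting exact cancellation and the lower bound are new.

Sections 2 and 3 describe the model and ETD($\lambda$). Section 4 gives the unbiased ratio and Section 5 the algorithm. Section 6 states the convergence and optimality theorems, and Section 7 works through an example. The proofs are in the appendix.

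## 2 Model Formulation

There are $n\ge2$ agents, a finite state space $S$, finite action spaces $A^j$, local rewards $r^j(s,a)$ with average $\bar r$, and a discount factor $\gamma\in(0,1)$. Agent $j$ has a behavior policy $\mu^j$ and a fixed target policy $\pi^j$. The trajectory $(s_t,a_t)$ is generated by $\mu=\prod_j\mu^j$. The local and joint ratios are
$$
\rho^j_t=\frac{\pi^j(a^j_t|s_t)}{\mu^j(a^j_t|s_t)},\qquad \rho_t=\prod_{j=1}^n\rho^j_t .
$$

At time $t$, agent $j$ enters a message $X^j_t$ into the inner loop. Let $W_t$ be the product of the row stochastic matrices used in that loop. Agent $i$ leaves it holding
$$
p^i_t=\sum_j W_t(i,j)X^j_t .
$$
In [1], $X^j_t=\log\rho^j_t$, and agent $i$ uses
$$
\exp(np^i_t)=\prod_j(\rho^j_t)^{nW_t(i,j)}. \tag{1}
$$
This equals $\rho_t$ for all inputs only if every $W_t(i,j)$ is $1/n$.

Call $W$ **$\eta$-balanced** if every $nW(i,j)$ lies in
$$
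I_\eta=\Big[\frac1{1+\eta},\ \frac1{1-\eta}\Big].
$$
The agents know $\eta$ but not $W_t$. We write $\chi=(1+\eta)/(1-\eta)$, so that $\eta\le1/5$ means $\chi\le3/2$.

Let $J=\mathbf 1\mathbf 1^T/n$. If the loop makes $K$ rounds with doubly stochastic matrices $C$ satisfying $\|C-J\|_2\le\sigma<1$, then $|nW_t(i,j)-1|\le n\sigma^K$. Hence $W_t$ is $\eta$-balanced as soon as
$$
n\sigma^K\le\frac{\eta}{1+\eta}. \tag{2}
$$
Balance does not itself require double stochasticity.

## 3 Emphatic Temporal Difference Learning

Let $\phi_t=\phi(s_t)$ be the feature vector. Starting from $F_{-1}=0$ and $e_{-1}=0$, ETD($\lambda$) forms
$$
F_t=1+\gamma\rho_{t-1}F_{t-1},\qquad
e_t=\gamma\lambda\rho_{t-1}e_{t-1}+\big(\lambda+(1-\lambda)F_t\big)\phi_t . \tag{3}
$$
This is the form in [4] and in Section 3 of [1]. The pseudocode of [1] omits the factor $\rho_{t-1}$ in $e_t$. By induction,
$$
e_t=\sum_{k=0}^{t}\gamma^k\rho_{t-1}\cdots\rho_{t-k}\,\psi_{t,k},\qquad
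\psi_{t,k}=\lambda^k\phi_{t-k}+(1-\lambda)\sum_{l=0}^{k-1}\lambda^l\phi_{t-l}. \tag{4}
$$
Each $\psi_{t,k}$ is a convex combination of feature vectors. In the spirit of truncated emphatic methods [13], the trace with **memory** $H\in\{0,1,\dots,\infty\}$ keeps the terms with $k\le H$.

With expectations under the stationary behavior chain, define
$$
A_H=\sum_{k=0}^H\gamma^kE\big[\rho_0\cdots\rho_{-k}\,\psi_{0,k}(\gamma\phi_1-\phi_0)^T\big],\qquad
b_H=\sum_{k=0}^H\gamma^kE\big[\rho_0\cdots\rho_{-k}\,\psi_{0,k}\,\bar r(s_0,a_0)\big].
$$
Put $\omega_H=-A_H^{-1}b_H$ when $A_H$ is invertible. Under Assumption 1 below, $A_\infty$ is negative definite and $\omega_\infty$ is the ETD($\lambda$) solution $\omega^*$ (Appendix B.1). Since $E[\rho_0\cdots\rho_{-k}]=1$, the matrix $A_H$ is negative definite for all large $H$, and $\omega_H=\omega^*+O(\gamma^H)$. None of these objects depends on the network.

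## 4 Multi-agent Unbiased Ratio Theorem

Write $\iota=\sqrt{-1}$. Let $D$ be a random odd integer with
$$
P(D=k)=\frac{4}{\pi^2k^2},\qquad k=\pm1,\pm3,\dots
$$
An agent with log ratio $\ell$ draws a Poisson number, with mean $|\ell|/4$, of independent copies of $D$. It calls their sum $N$ and sends
$$
X=(1+\eta\operatorname{sgn}\ell)\,(\ell+2\pi\iota N). \tag{5}
$$
Apart from the factor $1\pm\eta$, this is a random branch of the logarithm of its ratio. An agent with ratio zero sends $-\infty$, which absorbs any sum in which it has positive weight. We set $e^{-\infty}=0$.

**Theorem 4.1.** *Let $0\le\eta\le1/5$ and $\rho^1,\dots,\rho^n\ge0$, and let $X^1,\dots,X^n$ be independent messages of the form (5). For every $\alpha\in I_\eta^n$, the estimate $\hat\rho=\operatorname{Re}\exp\big(\sum_j\alpha_jX^j\big)$ satisfies*
$$
E\hat\rho=\prod_j\rho^j,\qquad
|\hat\rho|\le\bar\rho:=\prod_j\max\{(\rho^j)^{\chi},(\rho^j)^{1/\chi}\}.
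$$

The factor $1\pm\eta$ ensures that a wrong weight can only increase the modulus. The same wrong weight moves the phase off the multiples of $2\pi$, which shrinks the mean. The law of $N$ makes these effects cancel for every weight in $I_\eta$.

The theorem does not require $\sum_j\alpha_j=n$, so approximate knowledge of $n$ is enough.

Real messages cannot replace (5). If $X\in[-\infty,\infty)$ and $Ee^{\alpha X}$ is finite and constant on an interval of positive $\alpha$, strict convexity forces $X\in\{0,-\infty\}$ almost surely.

## 5 Algorithm

Let $C_t=[c_t(i,j)]$ be the outer consensus matrix and $\beta_t$ the stepsize. At time $t$, agent $i$ does the following.

1. It acts according to $\mu^i$ and observes $s_{t+1}$ and $r^i_{t+1}=r^i(s_t,a_t)$.
2. It encodes $\rho^i_t$ by (5), using fresh private randomness.
3. It runs the inner loop and sets $\hat\rho^i_t=\operatorname{Re}\exp(np^i_t)$.
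4. It forms its trace $e^i_t$ with memory $H$, using $\hat\rho^i$ in place of $\rho$. For $H=\infty$ this is the recursion (3).
5. It computes $\delta^i_t=r^i_{t+1}+(\gamma\phi_{t+1}-\phi_t)^T\omega^i_t$ and updates
$$
\omega^i_{t+1}=\sum_jc_t(i,j)\big(\omega^j_t+\beta_t\hat\rho^j_t\delta^j_te^j_t\big). \tag{6}
$$

The estimates $\hat\rho^i_t$ may be negative and may differ between agents. As in [1], real numbers are transmitted exactly.

### Other Ways to Stop the Inner Loop

Three simpler devices also remove bias.

- *Rejection.* If all local ratios are at most $r_+$, agent $j$ can veto with probability $1-\rho^j/r_+$. The output is $r_+^n$ when nobody vetoes and zero otherwise. This works for any positive weights, but its variance does not improve as the weights improve.
- *Rounding.* The agents can randomly round their log ratios to a grid, preserving the mean ratio, and then round the sum. This needs the total error to be below half a grid step, and hence $\eta=O(1/n)$.
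- *Random stopping*, as in [14]. This needs an unbounded number of rounds and a loop that converges to the true average.

The message (5) works at constant $\eta$, and its envelope $\bar\rho$ tends to $\rho$ as $\eta\to0$.

## 6 Theoretical Results

### 6.1 Assumptions

**Assumption 1.** The behavior chain is irreducible, $\mu^j(a^j|s)\ge\varepsilon>0$ for all $j,s,a^j$, and the feature matrix has linearly independent columns.

**Assumption 2.** The $C_t$ are i.i.d. and row stochastic, $EC_t$ is column stochastic, and $\|E[C_t^T(I-J)C_t]\|_2<1$.

**Assumption 3.** Every $W_t$ is $\eta$-balanced, with $\eta\le1/5$. The sequence $(C_t,W_t)_{t\ge0}$ is independent of the trajectory and the agents' private randomness.

**Assumption 4.** $\beta_t=\beta/(t+1)$ for some $\beta>0$.

Assumption 2 is an i.i.d. form of the network assumption in [1, 2]. Assumption 3 allows $W_t$ to depend on the outer matrices, as it does when $W_t=C_t^K$.

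### 6.2 Convergence

**Theorem 6.1.** *Let Assumptions 1–4 hold. Suppose that either*

*(a) $H<\infty$ and $A_H$ is negative definite, or*

*(b) $H=\infty$ and $\gamma\max_s\sum_a\mu(a|s)\bar\rho(s,a)<1$.*

*Then $\omega^i_t\to\omega_H$ almost surely for every agent $i$.*

Thus the inner loop contributes no asymptotic error. In the doubly stochastic setting of (2), case (a) needs only $K\ge\log(6n)/\log(1/\sigma)$. For full traces we have the following.

**Corollary 6.2.** *Let Assumptions 1, 2 and 4 and the independence in Assumption 3 hold, and let the inner matrices be as in (2). Take*
$$
\eta=\frac{1-\gamma}{3n\log(e/\varepsilon)},\qquad K\ge\frac{\log(2n/\eta)}{\log(1/\sigma)} .
$$
*Then, for every target policy, the algorithm with full traces satisfies $\omega^i_t\to\omega^*$ almost surely.*

### 6.3 Optimality

Fix $0<r_-<r_+$. A **scheme of dimension $m$** consists of Borel probability laws $\nu_r$ on $\mathbb R^m$, for $r\in[r_-,r_+]$, and a Borel decoder $f:\mathbb R^m\to\mathbb R$. These may depend on $n$ and $\eta$. The agents draw $X^j\sim\nu_{\rho^j}$ independently, and the output is
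$$
\hat\rho=f\Big(\sum_j\alpha_jX^j\Big),\qquad
\alpha\in\mathcal A_\eta=\Big\{\alpha\in I_\eta^n:\sum_j\alpha_j=n\Big\}.
$$
So all agents use the same encoder, and the decoder reads the final value of the inner loop. No continuity, moment or precision restriction is imposed on the messages or on $f$.

The scheme is **unbiased** if $E\hat\rho=\rho:=\prod_j\rho^j$ for all inputs in $[r_-,r_+]^n$ and all $\alpha\in\mathcal A_\eta$. Its **cost** is the supremum of $E\hat\rho^2/\rho^2$ over the same set. Let $V_{n,m}$ be the infimum of the cost over unbiased schemes.

**Theorem 6.3.** *Fix $0<\eta\le1/5$.*

*(i) For $m\ge2$, $\ V_{n,m}\le(r_+/r_-)^{2\eta n}$.*

*(ii) If $m=o(n/\log^3n)$, then $V_{n,m}\ge(r_+/r_-)^{2\eta n-o(n)}$.*

*(iii) For $m\ge3n$, $\ V_{n,m}=1$.*

For comparison, rejection has cost $(r_+/r_-)^n$. By (iii), the range of dimensions in (ii) is optimal up to logarithmic factors.

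The proof of (ii) uses unbiasedness only through $E|\hat\rho|\ge\rho$. Exact unbiasedness therefore has the same exponent as the much weaker requirement of never underestimating in the mean.

## 7 An Example

The following example is computed analytically. Take one state with feature $1$, two agents with binary actions, uniform behavior policies, $\pi^j(1)=0.9$, and $\gamma=0.7$. Both agents receive reward $1$ if their actions differ and $0$ otherwise. Then $\omega^*=0.18/0.3=0.6$.

Let $W_t=C_t=\mathbf 1w_t^T$, where $w_t$ is $(0.55,0.45)$ or $(0.45,0.55)$ with equal probability, independently over time. Assumption 2 holds. The inner loop reaches consensus in one round, so further rounds change nothing.

When the actions differ, (1) has conditional mean $c\rho_t$, where $c=\cosh(0.1\log9)\approx1.024$. The mean update equation of the critic that uses (1) therefore has the solution
$$
\frac{0.18c}{0.3\,(0.82+0.18c)}\approx0.612 .
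$$

The matrices $W_t$ are $\frac19$-balanced, which gives $\chi=5/4$ and
$$
\gamma E\bar\rho=0.7\Big(\frac{1.8^{5/4}+0.2^{4/5}}2\Big)^2<0.98 .
$$
By Theorem 6.1(b), the critic that uses (5) converges to $0.6$.

## 8 Conclusions

The inner loop of [1] need not find the average. A random branch of the logarithm converts bounded weight errors into zero-mean noise, with the best variance exponent available in dimension $o(n/\log^3 n)$. We have treated the critic for a fixed target policy and make no claim about the coupled actor. The optimal exponent remains open for $\eta>1/5$, for $m=1$, and for agents with distinct encoders.

## A Appendix

### A.1 Proof of Theorem 4.1

Let $\langle y\rangle$ be the distance from $y$ to the nearest integer. Its Fourier series is
$$
\langle y\rangle=\frac14-\frac1{\pi^2}\sum_{k\text{ odd}}\frac{e^{2\pi\iota ky}}{k^2}.
$$
Thus $Ee^{2\pi\iota yD}=1-4\langle y\rangle$, and the compound Poisson formula gives
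$$
Ee^{2\pi\iota yN}=e^{-|\ell|\langle y\rangle}.
$$
For $\alpha\in I_\eta$ put $y=\alpha(1+\eta\operatorname{sgn}\ell)$. Then
$$
|e^{\alpha X}|=e^{y\ell},\qquad Ee^{\alpha X}=e^{y\ell-|\ell|\langle y\rangle}.
$$

- If $\ell>0$, then $y\in[1,\chi]\subset[1,3/2]$, so $\langle y\rangle=y-1$.
- If $\ell<0$, then $y\in[1/\chi,1]\subset[2/3,1]$, so $\langle y\rangle=1-y$.

In both cases $Ee^{\alpha X}=e^\ell$ and $|e^{\alpha X}|\le\max\{e^{\chi\ell},e^{\ell/\chi}\}$. The same is immediate when the ratio is $0$ or $1$. Multiply over the independent agents and take real parts. ∎

### A.2 Proof of Theorem 6.1

The stationary distribution is positive at every state, so it suffices to start the chain from it. Extend the trajectory and $(C_t)$ independently to negative times. The first is ergodic and the second is i.i.d., so they are jointly stationary and ergodic.

**Step 1: the network.** For $u\le t$ let $P_{t,u}=C_{t-1}\cdots C_u$, and let $\tau_{t,u}$ be the largest $\ell_1$ distance between two of its rows. Since $(I-J)C_t=(I-J)C_t(I-J)$, Assumption 2 shows that $E\|(I-J)P_{t,u}\|_F^2$ decays geometrically in $t-u$. Hence so does $E\tau_{t,u}$.

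The convex hulls of the rows of $P_{t,u}$ decrease with $t$. Therefore $P_{t,u}\to\mathbf 1q_u^T$ almost surely, for a probability vector $q_u$. This absolute probability sequence (cf. [15]) is stationary and independent of the trajectory, and it satisfies
$$
q_u^T=q_{u+1}^TC_u,\qquad Eq_u=\mathbf 1/n .
$$
The last identity follows from $\mathbf 1^TEP_{t,u}=\mathbf 1^T$.

**Step 2: time averages.** Put
$$
x^i_t=\omega^i_t-\omega_H,\qquad
A^i_t=\hat\rho^i_te^i_t(\gamma\phi_{t+1}-\phi_t)^T,\qquad
g^i_t=A^i_t\omega_H+\hat\rho^i_te^i_tr^i_{t+1}.
$$
Then (6) becomes
$$
x^i_{t+1}=\sum_jc_t(i,j)\big(x^j_t+\beta_t(A^j_tx^j_t+g^j_t)\big). \tag{7}
$$
By (4) and Theorem 4.1, there is a constant $c>0$ such that
$$
\|A^i_t\|+\|g^i_t\|\le L_t:=c\sum_{k=0}^H\gamma^k\bar\rho_t\cdots\bar\rho_{t-k}.
$$
The sequence $L_t$ is stationary and $\bar L=EL_0$ is finite. In case (b), finiteness follows by conditioning successively on the states.

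Let $\bar A_t=\sum_iq^i_tA^i_t$ and $\bar g_t=\sum_iq^i_tg^i_t$. We claim that, almost surely,
$$
\frac1t\sum_{u=0}^{t-1}(\bar A_u,\bar g_u,L_u)\to(A_H,0,\bar L). \tag{8}
$$

Fix a lag $k$ and condition on the whole trajectory and network. By Theorem 4.1, the variables
$$
\hat\rho^i_t\cdots\hat\rho^i_{t-k}-\rho_t\cdots\rho_{t-k}
$$
are bounded, centered, and independent along each residue class of $t$ modulo $k+1$. Their coefficients in $\bar A_t$ and $\bar g_t$ are bounded and are fixed by the conditioning. The strong law therefore lets us replace $\hat\rho^i$ by $\rho$ in the time average of the lag-$k$ term.

After this replacement the ergodic theorem applies, and $Eq_t=\mathbf 1/n$ turns the local rewards into $\bar r$. The lags above $k_0$ are dominated by the corresponding part of $L_t$, whose mean tends to zero as $k_0\to\infty$. Since $A_H\omega_H+b_H=0$, this proves (8).

**Step 3: disagreement.** Let $Y_t=1+\max_{0\le u\le t}\max_i\|x^i_u\|$. Unrolling (7) gives
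$$
\max_{i,j}\|x^i_t-x^j_t\|\le\epsilon_tY_t,\qquad
\epsilon_t=\tau_{t,0}+\sum_{u=0}^{t-1}\tau_{t,u}\beta_uL_u .
$$
Because $\beta_u\le(t-u+1)\beta_t$, the last sum is at most $\beta_tZ_t$, where
$$
Z_t=\sum_{u=-\infty}^{t-1}(t-u+1)\tau_{t,u}L_u .
$$
This sequence is stationary. It is integrable because $\tau$ and $L$ are independent. Hence $Z_t/t\to0$ and $\epsilon_t\to0$ almost surely.

**Step 4: convergence.** Fix a sample path on which (8) holds and $\epsilon_t\to0$. The weighted average $y_t=\sum_iq^i_tx^i_t$ satisfies
$$
y_{t+1}=y_t+\beta_t\sum_iq^i_t(A^i_tx^i_t+g^i_t). \tag{9}
$$
By negative definiteness, there is $c_0>0$ with $\|I+hA_H\|_2\le1-c_0h$ for all small $h>0$. Fix such an $h$ with $e^{2h\bar L}\le2$, and put $t_l=\lfloor e^{lh/\beta}\rfloor$. Summation by parts in (8) gives
$$
\sum_{t_l\le t<t_{l+1}}\beta_t(\bar A_t,\bar g_t,L_t)\to h(A_H,0,\bar L). \tag{10}
$$

Take $l$ large and $t_l\le t\le t_{l+1}$. From $Y_{t+1}\le(1+\beta_tL_t)Y_t$ we get $Y_t\le2Y_{t_l}$. Then (9) and Step 3 give
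$$
\|x^i_t-y_{t_l}\|\le(4h\bar L+2\epsilon_t)Y_{t_l}\le5h\bar LY_{t_l}. \tag{11}
$$
Sum (9) over the block and replace each $x^i_t$ by $y_{t_l}$. By (10) and (11),
$$
\|y_{t_{l+1}}\|\le(1-c_0h)\|y_{t_l}\|+11h^2\bar L^2Y_{t_l}.
$$
Since $Y_t$ is nondecreasing, $\limsup_l\|y_{t_l}\|/Y_{t_l}\le11h\bar L^2/c_0$. Using (11) and letting $h\downarrow0$, we obtain
$$
\max_i\|x^i_t\|/Y_t\to0 .
$$
If $Y_t$ were unbounded, this ratio would tend to one along the times at which $Y_t$ increases. So $Y_t$ is bounded, and $x^i_t\to0$. ∎

### A.3 Proof of Corollary 6.2

We have $\eta\le1/6$, and (2) holds. For $0\le r\le1/\varepsilon$,
$$
\max\{r^\chi,r^{1/\chi}\}\le\varepsilon^{1-\chi}r+\chi-1 .
$$
For $r\ge1$ this is clear. For $r<1$ it follows from $r^{1/\chi}\le r/\chi+1-1/\chi$.

Given the state, the local ratios are independent with mean one. Also $\varepsilon^{1-\chi}+\chi-1\le(e/\varepsilon)^{\chi-1}$ and $\chi-1\le5\eta/2$. Therefore
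$$
\sum_a\mu(a|s)\bar\rho(s,a)\le(e/\varepsilon)^{5\eta n/2}=e^{5(1-\gamma)/6}<1/\gamma ,
$$
and Theorem 6.1(b) applies. ∎

### A.4 Proof of Theorem 6.3

**Part (i).** Let $R=r_+^{(1+\eta)/2}r_-^{(1-\eta)/2}$. Apply Theorem 4.1 to the numbers $\rho^j/R$ and multiply the output by $R^n$. This scheme is unbiased and has dimension two. Each agent contributes to the bound on $|\hat\rho|/\rho$ a factor of at most
$$
\max\{(r_+/R)^{\chi-1},(R/r_-)^{1-1/\chi}\}=(r_+/r_-)^\eta .
$$

**Part (iii).** An agent with log ratio $\ell$ draws a uniform tag $z\in[0,1]$ and sends
$$
(1,z,\dots,z^{2n-1},\ \ell,\ell z,\dots,\ell z^{n-1}).
$$
The tags are almost surely distinct. A positive measure with $n$ atoms is determined by its first $2n$ moments, so the first block of the weighted sum yields the tags and weights (Prony's method). The second block is then an invertible Vandermonde system for the numbers $\alpha_j\ell_j$. Thus $\rho$ is recovered exactly. No unbiased scheme has cost below one, by Jensen's inequality.

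**Part (ii).** We construct two populations with different products whose weighted sums cannot be told apart reliably enough. The second is obtained by thinning two independent copies of the first. The following lemma shows that the thinning nearly preserves the weighted sum with probability that is not exponentially small.

**Lemma A.1.** *Let $v_1,\dots,v_M\in\mathbb R^{M'}$ have Euclidean norm at most one and span a space of dimension at most $d$, where $M\ge2$ and $1\le d,M'\le M$. Let $\xi_j$ be independent Bernoulli variables with means $p_j\in[1/4,3/4]$. With probability at least $1/2$, the vector $\xi$ is within Hamming distance $O(\sqrt{dM\log M})$ of some $\xi^*\in\{0,1\}^M$ with*
$$
\Big\|\sum_j(\xi^*_j-p_j)v_j\Big\|_\infty=O(\sqrt{\log M}).
$$
*The implied constants are absolute.*

*Proof.* The vectors $z=(y^Tv_j)_{j\le M}$, for $y\in\mathbb R^{M'}$, form a space of dimension at most $d$. For each such $z$, order the indices by decreasing $|z_j|$, breaking ties by index. This order and the signs of the $z_j$ are determined by the signs of the $M^2$ linear forms $z_j$ and $z_j\pm z_l$, $j<l$. These forms have at most $(2M^2+1)^d$ sign patterns.

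By Hoeffding's inequality and a union bound, there is a positive integer $R_0=O(\sqrt{dM\log M})$ such that, with probability at least $1/2$,
$$
\Big|\sum_{j\in\mathcal I}\operatorname{sgn}(z_j)(\xi_j-p_j)\Big|\le R_0/4 \tag{12}
$$
for every $z$ and every interval $\mathcal I$ of its order. Assume (12), and let
$$
\mathcal B=\{x\in[0,1]^M:\|x-\xi\|_1\le R_0\}.
$$

We claim that some $x\in\mathcal B$ satisfies $\sum_j(x_j-p_j)v_j=0$. If $R_0\ge M$, take $x=p$. Otherwise fix $z$, and let $z^*$ be the $R_0$-th largest $|z_j|$. Set $x_j=\mathbb 1\{z_j>0\}$ on the first $R_0$ indices and $x_j=\xi_j$ on the rest. The first indices contribute at least $R_0z^*/4$ to $z^T(x-p)$. By (12) and Abel summation, the rest contribute at least $-R_0z^*/4$. Thus $\max_{x\in\mathcal B}z^T(x-p)\ge0$ for every $z$, and the claim follows by convex separation.

On the cube, $\|x-\xi\|_1$ is affine in $x$. A vertex of the polytope $\{x\in\mathcal B:\sum_j(x_j-p_j)v_j=0\}$ therefore has at most $d+1$ fractional coordinates. Round these by Appendix B.3. The result is within Hamming distance $R_0+d+1$ of $\xi$. ∎

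Fix $\zeta\in(0,\eta)$ and an unbiased scheme of finite cost $V$. Below, $n$ is large, and all estimates are uniform over schemes.

**Step 1: normalization.** Append a coordinate $1$ to every message, so that messages lie in $\mathbb R^d$ with $d=m+1$. Replace the decoder by $(y,w)\mapsto f(ny/w)$ for $w>0$, and by zero otherwise, and keep the name $f$. Unbiasedness and the cost bound now hold for every positive multiple of a vector in $\mathcal A_\eta$. Call these weight vectors admissible.

Since $\zeta<\eta$, there is $\delta\in(0,1)$, independent of $n$, with the following property. A vector is admissible whenever its mean is within $5\delta$ of $1$ and each entry is within $5\delta$ of $1/(1+\zeta)$ or $1/(1-\zeta)$.

Put
$$
k=\lceil c_1d\log n\rceil,\qquad \kappa=\sqrt{d/(k-d)},
$$
where the constant $c_1$ is chosen in Step 4. Then $\kappa\le1$ and $k\log n=o(n)$.

**Step 2: the first population.** Let $N_+=\lfloor(1+\zeta)n/2\rfloor$ agents have ratio $r_+$, and let the other $N_-=n-N_+$ have ratio $r_-$. Call the product $\rho_{\rm I}$. Give the two types the nominal weights
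$$
u_\pm=\frac n{2N_\pm}\longrightarrow\frac1{1\pm\zeta},
$$
which sum to $n$ over the agents. Agent $j$ has actual weight $u_j+\epsilon_j$, where the $\epsilon_j$ are uniform on $[-\delta/n,\delta/n]$ and independent of each other and of the messages. These weights are admissible, so $E|\hat\rho|\ge\rho_{\rm I}$.

For a set $T$ of $k$ agents, let $B$ be the $d\times k$ matrix of their messages, and let
$$
\mathcal K=\{Bv:\|v\|_2\le\kappa\}.
$$
Let $\mathcal E_T$ be the event that all other messages lie in $\mathcal K$. By Appendix B.2, some $\mathcal E_T$ always occurs. We can therefore fix $T$ such that
$$
E\,G(B)\ge n^{-k}\rho_{\rm I},\qquad G(B):=E\big[|\hat\rho|\mathbb 1_{\mathcal E_T}\mid B\big]. \tag{13}
$$

Condition on $B$. For $x\in\mathcal K$, let $v(x)$ be the least-norm solution of $Bv=x$. These vectors have norm at most $\kappa$ and lie in the row space of $B$. On $\mathcal E_T$ the weighted sum of the messages equals $B(u_T+\Sigma+Z)$, where
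$$
\Sigma=\sum_{j\notin T}u_jv(X^j),\qquad Z=\epsilon_T+\sum_{j\notin T}\epsilon_jv(X^j).
$$
We have $\|\Sigma\|_\infty\le2n$ and $\|Z\|_\infty\le\delta$. Given the messages and the $\epsilon_j$ with $j\notin T$, the density of $Z$ is at most $(n/2\delta)^k$.

Cover $[-2n,2n]^k$ by $e^{O(k\log n)}$ disjoint half-open cubes of side $\delta$. For a cube $Q$ with center $y_Q$, put $Q^+=y_Q+[-2\delta,2\delta]^k$ and
$$
P_Q=P(\mathcal E_T,\ \Sigma\in Q\mid B),\qquad
I_Q=\int_{Q^+}|f(B(u_T+x))|\,dx .
$$
The density bound gives $G(B)\le(n/2\delta)^k\sum_QP_QI_Q$. Hence some cube $Q$, depending on $B$, satisfies
$$
P_QI_Q\ge e^{-o(n)}G(B). \tag{14}
$$

**Step 3: the second population.** Exchange the counts, so that $n_\pm=N_\mp$ agents have ratio $r_\pm$. The product $\rho_{\rm II}$ satisfies
$$
\rho_{\rm I}/\rho_{\rm II}\ge(r_+/r_-)^{\zeta n-2}. \tag{15}
$$

Let $k_\pm$ count the agents of each type in $T$. Retain these agents with their types, so that $B$ has the same law as before. Give them the weights $u_T+U$, where $U$ is uniform on $[-4\delta,4\delta]^k$ and independent of the messages. Give the other agents the weights
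$$
w_\pm=u_\pm\frac{N_\pm-k_\pm}{n_\pm-k_\pm}\longrightarrow\frac1{1\mp\zeta}.
$$
The total weight is $n+\sum_jU_j$, so these weights are admissible.

Let $\mathcal E'$ be the event that all messages outside $T$ lie in $\mathcal K$ and that
$$
\Sigma'=\sum_{j\notin T}w_jv(X^j)\quad\text{satisfies}\quad\|\Sigma'-y_Q\|_\infty\le2\delta .
$$
We claim that
$$
P_{\rm II}(\mathcal E'\mid B)\ge e^{-o(n)}P_Q^2 . \tag{16}
$$

**Step 4: proof of (16).** Draw two independent copies of the first population's messages outside $T$. This gives a pool of $M=2(n-k)$ messages. With probability $P_Q^2$, all of them lie in $\mathcal K$ and both copies $\Sigma^{(1)},\Sigma^{(2)}$ of $\Sigma$ lie in $Q$. Fix such a pool.

Keep each message of type $\pm$ independently with probability
$$
p_\pm=\frac{n_\pm-k_\pm}{2(N_\pm-k_\pm)}\longrightarrow\frac{1\mp\zeta}{2(1\pm\zeta)},
$$
and let $\xi$ record the choices. Since $\zeta<1/5$, we have $p_\pm\in[1/4,3/4]$. Since $p_\pm w_\pm=u_\pm/2$ and $Q$ is convex,
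$$
\sum_{\rm pool}p_jw_jv(X^j)=\tfrac12\big(\Sigma^{(1)}+\Sigma^{(2)}\big)\in Q .
$$
Call $\xi$ *good* if it keeps exactly $n_\pm-k_\pm$ messages of type $\pm$ and
$$
\Big\|\sum_{\rm pool}(\xi_j-p_j)w_jv(X^j)\Big\|_\infty\le\delta . \tag{17}
$$
The messages kept by a good $\xi$ satisfy the conditions defining $\mathcal E'$.

Apply Lemma A.1 to the vectors
$$
\tfrac12\big(w_jv(X^j)/\kappa,\ \mathbb 1\{j\text{ has type }+\},\ \mathbb 1\{j\text{ has type }-\}\big)\in\mathbb R^{k+2}.
$$
They have norm at most one and span a space of dimension at most $d+2$. For the resulting $\xi^*$, the two counts are off by $O(\sqrt{\log n})$, and the left side of (17) is $O(\kappa\sqrt{\log n})$. Flipping $O(\sqrt{\log n})$ further entries corrects the counts and preserves the second bound. Choose $c_1$ large enough that this bound is at most $\delta$.

Thus, with probability at least $1/2$, the vector $\xi$ is within Hamming distance $R_1=O(\sqrt{dn\log n})$ of a good vector. A Hamming ball of radius $R_1$ has at most $(M+1)^{R_1}$ points, and each is at most $3^{R_1}$ times as likely as the center. So
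$$
P(\xi\text{ is good}\mid\text{pool})\ge\tfrac12(3M+3)^{-R_1}=e^{-o(n)},
$$
where we used $d=o(n/\log^3n)$.

Finally, remove the conditioning on the pool. The vector $\xi$ is independent of the pool. Given any $\xi$ with the correct counts, the kept messages therefore have exactly the law of the second population's messages outside $T$. This proves (16).

**Step 5: conclusion.** On $\mathcal E'$, the second population's output is $f(B(u_T+\Sigma'+U))$. Given the messages, $\Sigma'+U$ has density $(8\delta)^{-k}$ on all of $Q^+$, a set of volume $(4\delta)^k$. The Cauchy–Schwarz inequality, (16) and (14) now give
$$
E_{\rm II}[\hat\rho^2\mid B]\ \ge\ P_{\rm II}(\mathcal E'\mid B)\,(32\delta^2)^{-k}I_Q^2\ \ge\ e^{-o(n)}G(B)^2 .
$$
Average over $B$, and use Jensen's inequality and (13):
$$
V\rho_{\rm II}^2\ \ge\ E_{\rm II}\hat\rho^2\ \ge\ e^{-o(n)}\rho_{\rm I}^2 .
$$
By (15), $V\ge(r_+/r_-)^{2\zeta n-o(n)}$. Since $\zeta<\eta$ was arbitrary, (ii) follows. ∎

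## B Previously Existing Results

### B.1 The ETD($\lambda$) Matrix

Suppose that the behavior chain is irreducible, the behavior policy covers the target policy, the interest is identically one, $\gamma<1$, and the feature matrix has full column rank. Then $A_\infty\omega+b_\infty=0$ is the projected Bellman equation of ETD($\lambda$), and $x^TA_\infty x<0$ for all $x\ne0$. See [3] and [4, Proposition C.2].

### B.2 Volumetric Spanners

Let $x_1,\dots,x_n\in\mathbb R^d$ and $d<k\le n$. There is a set $T$ of $k$ indices such that every $x_j$ with $j\notin T$ equals $\sum_{l\in T}v_lx_l$ for some $v$ with $\|v\|_2^2\le d/(k-d)$. This is [16, Corollary 3.5 and the proof of Theorem 3.6], applied in the span of the vectors with a sufficiently small search tolerance.

### B.3 Rounding

Let $v_1,\dots,v_M\in\mathbb R^{M'}$ have Euclidean norm at most one. For every $x\in[0,1]^M$ there is $\xi\in\{0,1\}^M$ with
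$$
\Big\|\sum_j(\xi_j-x_j)v_j\Big\|_\infty\le c\sqrt{\log(2M')},
$$
where $c$ is an absolute constant. This combines Banaszczyk's vector balancing theorem [17] with the bound of linear discrepancy by hereditary discrepancy [18].
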